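# Group-Operation Networks: Exact Correctness, Near-Optimal Width and Linear-Time Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Jaburi, Drori and Gross (2025) found that one-hidden-layer ReLU networks trained to multiply in a finite group $G$ often implement *$\rho$-set circuits*. They proved that these circuits are bi-equivariant and, for a special class of representations, that the correct answer is among the largest logits. We determine the exact set of largest logits for every representation and every $\rho$-set, with an explicit margin. We then determine how many neurons the task requires. For $S_n$, their $n^2$ neurons are asymptotically optimal among bi-equivariant networks, but a different circuit is exactly correct with $n\lceil\log_2 n\rceil$ neurons. This width is optimal up to a constant among networks that respect any one of the task's three translation symmetries, and up to a logarithm among all networks. Finally, we reduce their verification time for width $m$ from $O(m|G|^2)$ to the optimal $O(m|G|)$, using a coarser perturbation bound. For the standard representation of $S_n$, the verifier also handles the two kinds of circuit that they left unexplained.

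## 1 Introduction

Group multiplication is one of the few tasks on which a proposed explanation of a neural network can be tested by proof. Wu et al. (2025) carried out such a test. They extracted a circuit from trained weights, consisting of a double sum over an orbit of a representation $\rho$, and used it to certify accuracy faster than by enumeration.

Their main theoretical result has two parts. The logit that the circuit assigns to $z$ on input $(x,y)$ depends only on $x^{-1}zy^{-1}$ (their Proposition B.3). If $\rho$ is a permutation representation with its trivial part removed, then $z=xy$ maximizes this logit (their Lemma G.5). The second part allows ties. It also omits three of the six nontrivial irreducible representations of $S_5$, as well as the icosahedral circuit that they observed for $A_5$. Both parts require a neuron for every pair of orbit points and a projection vector shared by all neurons.

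This paper strengthens the result in four ways.

- **Every representation.** The maximizers of any $\rho$-set circuit are exactly $x\operatorname{Stab}(a)y$, where $a$ is the projection vector (Theorem 1). Complex and quaternionic representations are included.
- **Weaker hypotheses.** For the standard representation of $S_n$, we find the exact margin when pairs are missing and projection vectors vary (Theorem 2).
- **Fewer neurons.** We lower the width for $S_n$ from $n^2$ to $n\lceil\log_2 n\rceil$. For a transitive group of degree $n$, width $\log_2|G|+7n$ suffices (Theorem 3). We prove lower bounds that allow arbitrary real weights (Theorem 4).
- **Shorter proofs.** We certify margin, accuracy and cross-entropy in time linear in the number of parameters (Theorem 6).

## 2 Related work

**Circuits for group composition.** Chughtai et al. (2023) described trained networks through irreducible representations, and Stander et al. (2024) through cosets. The $\rho$-set circuit, its change of variables and the sign circuit are due to Wu et al. (2025). The mechanism behind Theorem 2(a), in which a neuron is silent on the coset that it penalizes, is that of Stander et al. Proposition A.2 of Wu et al. makes it rigorous when the penalty is positive on every input whose product lies outside the coset. We do not assume this.

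**Other activations and width.** Later theory for general groups mostly concerns polynomial activations. Morwani et al. (2024) analyze maximum-margin quadratic networks. He et al. (2026) prove that quadratic neurons converge to rank-one features of single representations, and describe the resulting ensemble for abelian groups. Shutman et al. (2025), Marchetti et al. (2026) and Kunin et al. (2026) construct networks that multiply representation matrices. The last construction, for example, uses at least $12d^3$ squared-ReLU neurons for a representation of dimension $d$. These constructions reproduce a prescribed output vector, whereas we ask, as Wu et al. do, for the correct largest logit. Huang and Li (2025) study ReLU width for modular addition. We know of no earlier ReLU network of width $o(n^2)$ for $S_n$.

**Compact proofs and borrowed tools.** The compact-proof framework is due to Gross et al. (2024), and we follow Wu et al. in comparing a model with an idealized one. Theorem 1 uses the classical decomposition of distance on a line into cuts (see Deza and Laurent, 1997). Lemma B.1 adapts the halving argument used for threshold gates by Gröger and Turán (1991) and Roychowdhury, Orlitsky and Siu (1994).

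## 3 Preliminaries

### 3.1 Representations and $\rho$-sets

Throughout, $G$ is a nontrivial finite group with identity $e$ and with $k(G)$ conjugacy classes. Let $\rho:G\to O(d)$ be an orthogonal representation. A *$\rho$-set* is a finite set $\mathcal B\subset\mathbb R^d$ permuted by $\rho(G)$. We assume that $\mathcal B$ spans $\mathbb R^d$ and sums to zero. We write
$$S=\sum_{b\in\mathcal B}bb^\top,\qquad \operatorname{Stab}(a)=\{g:\rho(g)a=a\}.$$
The matrix $S$ is positive definite and commutes with $\rho(G)$.

Suppose that $\rho$ is nontrivial and irreducible over $\mathbb R$, and that $\mathcal B$ is an orbit of unit vectors, as in Wu et al. Then both assumptions hold automatically. Moreover $S=(|\mathcal B|/d)I$, because the eigenspaces of $S$ are invariant and its trace is $|\mathcal B|$.

### 3.2 Task and architecture

A *network of width $m$* assigns to $z\in G$, on input $(x,y)\in G^2$, the logit
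$$f(z\mid x,y)=w_b(z)+\sum_{i=1}^m w_u^i(z)\operatorname{ReLU}\big[w_l^i(x)+w_r^i(y)\big].$$
The weights are arbitrary functions $G\to\mathbb R$. Define the *gap* and the *margin* by
$$\Delta_f(x,y,z)=f(xy\mid x,y)-f(z\mid x,y),\qquad \mu(f)=\min_{x,y,\;z\ne xy}\Delta_f(x,y,z).$$
The network is *correct* if $\mu(f)>0$. Accuracy and cross-entropy $\mathcal L(f)$ are averaged over all inputs, and ties count as errors.

The equation $z=xy$ has three translation symmetries. A network respects one of them if the corresponding identity holds for all $g,x,y,z$:

- **(L)** $f(gz\mid gx,y)=f(z\mid x,y)$;
- **(R)** $f(zg\mid x,yg)=f(z\mid x,y)$;
- **(M)** $f(z\mid xg,g^{-1}y)=f(z\mid x,y)$.

*Bi-equivariance* means (L) and (R) together. Condition (M) says that the output depends only on the product $xy$.

## 4 Correctness of $\rho$-set circuits

### 4.1 Complete circuits

The $\rho$-set circuit with projection vector $a\ne0$ is
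$$f(z\mid x,y)=-\sum_{b,b'\in\mathcal B}b^\top\rho(z)b'\;\operatorname{ReLU}\big[b^\top\rho(x)a-a^\top\rho(y)b'\big].\tag{1}$$
Put
$$v(t)=\sum_{b\in\mathcal B:\;a^\top b>t}b,\qquad R=\max_b a^\top b-\min_b a^\top b>0.$$

**Theorem 1.** *For every $G,\rho,\mathcal B$ and $a\neq 0$, the circuit (1) satisfies, with $g=x^{-1}zy^{-1}$,*
$$\Delta_f(x,y,z)=\frac12\int_{\mathbb R}\|v(t)-\rho(g)v(t)\|^2\,dt\;\ge\;\frac{\|S(a-\rho(g)a)\|^2}{2R}.$$
*The set of maximizers of $f(\cdot\mid x,y)$ is exactly $x\operatorname{Stab}(a)y$.*

The proof is in Appendix A.1. It follows that a positive combination of circuits with vectors $a_j$ is correct **if and only if** $\bigcap_j\operatorname{Stab}(a_j)=\{e\}$. Outside finitely many proper subspaces, $\operatorname{Stab}(a)=\ker\rho$. Hence, for almost all projection vectors, the combination is correct precisely when $\bigoplus_j\rho_j$ is faithful.

A unitary representation is orthogonal for the inner product $\operatorname{Re}(u^*v)$. The theorem therefore covers the complex circuit proposed in Appendix K.2 of Wu et al., with transposes read as adjoints.

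We will also use their *sign circuit*. For a nontrivial homomorphism $\chi:G\to\{\pm1\}$, a real $c$ and $\epsilon=\pm1$, it is
$$c\,\epsilon\,\chi(z)\big(|\chi(x)+\epsilon\chi(y)|-1\big)=c\,\chi(x^{-1}zy^{-1}).\tag{2}$$
It takes two neurons and a bias.

### 4.2 Missing pairs and varying projections

Wu et al. report two ways in which trained models depart from (1). The vector $a$ may vary between neurons, which they call "$a$-bad". Some pairs $(b,b')$ may be absent, which they call "$\rho$-bad". For the standard representation, both cases can be analyzed exactly.

Let $G\le S_n$ act on the vectors in $\mathbb R^n$ with coordinate sum zero, and let $b_p=e_p-\frac1n\mathbf 1$. A *free circuit* is any nonnegative combination of neurons of the form in (1) on this $\rho$-set:
$$f(z\mid x,y)=-\sum_{i=1}^m c_i\Big(\mathbf 1[zq_i=p_i]-\frac1n\Big)\operatorname{ReLU}\big[a_i(x^{-1}p_i)-a_i(yq_i)\big].\tag{3}$$
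Here $c_i\ge0$, the points $p_i,q_i$ and vectors $a_i$ are arbitrary, and $a_i(k)$ denotes a coordinate. Set
$$\delta_{pq}(k,l)=\sum_{i:\,(p_i,q_i)=(p,q)}c_i\operatorname{ReLU}[a_i(k)-a_i(l)].$$

**Theorem 2.** *Let $f$ be a free circuit.*

*(a) The correct answer is always a maximizer, since*
$$\Delta_f(x,y,z)=\sum_{q=1}^n\delta_{zq,\,q}(x^{-1}zq,\;yq)\ge0.$$

*(b) If $G=S_n$, then*
$$\mu(f)=\min\sum_{j=1}^r\delta_{p_jq_j}(k_{j+1},k_j),\qquad k_{r+1}=k_1.$$
*The minimum is over $2\le r\le n$ and all sequences $(p_j),(q_j),(k_j)$, each consisting of $r$ distinct points.*

*(c) Let $G=S_n$ with $n\ge3$. Suppose each pair $(p,q)$ has exactly one neuron, with vector $a_{pq}$ and coefficient $c_{pq}>0$. Then $f$ is correct if and only if all the $a_{pq}$ put their coordinates in the same strict order. In that case*
$$\mu(f)=\min_{p,q,\;k\ne l}c_{pq}\,|a_{pq}(k)-a_{pq}(l)|.$$

Thus the projection vectors only have to agree on an ordering. Pairs may also be missing. For example, omit every pair with $p=1$, and give each other pair two neurons with vectors $\pm a$, where $a$ has distinct coordinates. This circuit is correct by (b).

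Appendix A.2 proves the theorem. It also shows that regular simplices are the only orbits on which the inequality in (a) holds for every neuron.

## 5 How many neurons are needed?

### 5.1 A single-sum circuit

For $n\ge4$, every correct free circuit for $S_n$ still has at least $n^2$ neurons (Appendix A.2). To use fewer, we change the index of summation. Circuit (1) fixes the middle vector $a$ and sums over the two outer vectors. We fix the outer vectors and sum over the middle one. This single sum computes a function of $xy$, and a few such functions determine $xy$.

For a permutation group $G$, let $D(G)$ be its *distinguishing number*. This is the least number of colours in a colouring of the points that only the identity preserves.

**Theorem 3.** *Every $G\le S_n$ has a network of width $n\lceil\log_2D(G)\rceil$ that satisfies (M) and has margin at least $1$. Its weights are integers of $O(n)$ bits. In particular, the width is at most*

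- *$n\lceil\log_2n\rceil$ for every $G\le S_n$;*
- *$\log_2|G|+7n$ if $G$ is transitive.*

For $S_5$ this gives 15 neurons, where the standard $\rho$-set circuit uses 25.

### 5.2 Lower bounds

**Theorem 4.** *Let $f$ be a correct network of width $m$ for $G$, with arbitrary real weights.*

*(a) If $G$ contains $(\mathbb Z/2)^r$, then $m\ge r/2$.*

*(b) If $f$ satisfies (L) or (R), then $m\ge\frac12\log_2|G|$.*

*(c) If $f$ satisfies (M), then $m\ge\frac16\log_2\big(|G|/k(G)\big)$.*

*(d) If $f$ is bi-equivariant, then $m\ge\sum_{\pi\in I}(\dim\pi)^2$ for some set $I$ of inequivalent complex irreducible representations whose kernels intersect trivially.*

**Corollary 5.** *For $n\ge5$, the least width of a correct network for $S_n$ obeys the following bounds.*

| Class of networks | Lower bound | Upper bound | Order |
|---|---|---|---|
| Bi-equivariant | $(n-1)^2$ | $n^2$ | $(1+o(1))n^2$ |
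| At least one of (L), (R), (M) | $\frac16(\log_2n!-n+1)$ | $n\lceil\log_2n\rceil$ | $\Theta(n\log n)$ |
| All | $(n-1)/4$ | $n\lceil\log_2n\rceil$ | $n^{1+o(1)}$ |

The bi-equivariance seen in trained models therefore costs a factor of $n^{1-o(1)}$ in width. For some groups, Theorems 3 and 4(a) match without any symmetry assumption. For instance, the transitive group $(\mathbb Z/2)\wr(\mathbb Z/r)$ of degree $2r$ has least width $\Theta(r)$. The proofs are in Appendix B.

## 6 Compact proofs in linear time

A *verifier* receives a network $f$ and an interpretation string. It must output valid bounds whatever the string says. As in Wu et al., we ignore floating-point error and do not charge for finding the string. Real operations, table lookups and group operations have unit cost. For $S_n$, group operations include evaluating a permutation and its sign.

The string describes an idealized network $\tilde f$ of the same width, of one of two types.

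- **Type I:** any linear combination of $\rho$-set circuits on orbits and sign circuits, for any group.
- **Type II:** a free circuit plus sign circuits, for $G=S_n$.

In both types, a neuron may be split into rescaled copies, and zero neurons are allowed. Type I contains the idealized models of Wu et al. Networks of Type II need not be bi-equivariant.

Using supremum norms, put
$$\eta=\|w_b-\tilde w_b\|+\sum_i\Big(\|w_u^i-\tilde w_u^i\|\big(\|w_l^i\|+\|w_r^i\|\big)+\|\tilde w_u^i\|\big(\|w_l^i-\tilde w_l^i\|+\|w_r^i-\tilde w_r^i\|\big)\Big)$$
and
$$Z(\tilde f)=|G|^{-2}\sum_{x,y}\sum_{z\ne xy}\exp\big(-\Delta_{\tilde f}(x,y,z)\big).$$

**Theorem 6.** *There is a deterministic verifier that checks the string, computes $\eta$, $\mu(\tilde f)$ and $Z(\tilde f)$ exactly, and certifies*
$$\mu(f)\ge\mu(\tilde f)-2\eta,\qquad \mathcal L(f)\le\log\big(1+e^{2\eta}Z(\tilde f)\big).$$
*It certifies accuracy $1$ if $\mu(\tilde f)>2\eta$, and accuracy at least $1-e^{2\eta}Z(\tilde f)$ in all cases. Its running time is $O(m|G|)$, plus $O(n^48^n)=o(|G|)$ for Type II.*

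*Conversely, if every neuron of $f$ is active on some input, any sound deterministic verifier that certifies accuracy $1$ must read at least $m|G|$ weights.*

Wu et al. state a linear-time perturbation estimate of the same kind as $\eta$ in their Lemma G.2, although their verifier takes time $O(m|G|^2)$. What is new here is the linear-time check of the interpretation and the exact evaluation of Type II networks, for which a single forward pass does not suffice. The proof is in Appendix C.

## 7 Discussion

**The remaining logarithm.** Without a symmetry assumption, our bounds for $S_n$ differ by a factor of order $\log n$, and we have not closed this gap. Theorem 4(c) does extend to networks whose outputs cluster by product; see the remark in Appendix B.2.

**Precision.** The narrow circuit uses exponentially large weights, and we do not claim that training finds it. Appendix B.1 gives a trade-off between width and precision.

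**Trained models.** We ran no experiments. The uniform bound $\eta$ can be looser than the input-by-input bound of Wu et al., so we make no claim about the fraction of their trained models that it certifies. Their finer bound can be combined with our Type II margin at their original cost. Incomplete circuits on orbits other than simplices remain unexplained.

## 8 Conclusion

A $\rho$-set circuit computes the group operation exactly when its projection vector has trivial stabilizer. For $S_n$, the standard circuit is essentially the narrowest bi-equivariant solution, while the task itself needs only $n^{1+o(1)}$ neurons. Networks sufficiently close to a correct complete or free circuit can be certified, asymptotically, in the time needed to read their weights.

## A Correctness in detail

### A.1 Complete circuits

*Proof of Theorem 1.* Replace $b$ by $\rho(x)b$ and $b'$ by $\rho(y)^{-1}b'$ in (1). This gives
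$$f(z\mid x,y)=-\sum_{b,b'}b^\top\rho(g)b'\operatorname{ReLU}[a^\top b-a^\top b'].$$
For real $s,s'$ we have $\operatorname{ReLU}[s-s']=\int\mathbf 1[s>t]\,\mathbf 1[s'\le t]\,dt$. Since $\mathcal B$ sums to zero, the vectors $b'$ with $a^\top b'\le t$ sum to $-v(t)$. Therefore
$$f(z\mid x,y)=\int v(t)^\top\rho(g)v(t)\,dt.$$
Orthogonality gives $\|v\|^2-v^\top\rho(g)v=\frac12\|v-\rho(g)v\|^2$, which proves the formula for the gap.

Let $t_0=\min_b a^\top b$. The function $v$ vanishes outside $[t_0,t_0+R]$, and
$$\int v(t)\,dt=\sum_b(a^\top b-t_0)\,b=Sa.$$
By Cauchy–Schwarz, and because $S$ commutes with $\rho(g)$,
$$\int\|(I-\rho(g))v(t)\|^2dt\ge\frac1R\|(I-\rho(g))Sa\|^2=\frac1R\|S(a-\rho(g)a)\|^2.$$
As $S$ is invertible, the gap is positive when $g\notin\operatorname{Stab}(a)$.

If $g\in\operatorname{Stab}(a)$, then $\rho(g)$ permutes each set $\{b:a^\top b>t\}$. It therefore fixes every $v(t)$, and the gap is zero. ∎

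### A.2 Free circuits

*Proof of Theorem 2.* (a) The terms involving $1/n$ in (3) do not depend on $z$. The other terms sum to $-\sum_q\delta_{zq,q}(x^{-1}zq,yq)$. This sum vanishes at $z=xy$, because $\delta_{pq}(k,k)=0$.

(b) If $z\ne xy$, then $g=x^{-1}zy^{-1}$ has a cycle $(k_1\,\dots\,k_r)$ with $r\ge2$. Put $q_j=y^{-1}k_j$ and $p_j=zq_j$. The term indexed by $q_j$ in (a) is $\delta_{p_jq_j}(k_{j+1},k_j)$, and all other terms are nonnegative. So $\mu(f)$ is at least the stated minimum.

Conversely, given the three sequences, choose $y,z\in S_n$ with $yq_j=k_j$ and $zq_j=p_j$. Let $g=(k_1\,\dots\,k_r)$ and $x=zy^{-1}g^{-1}$. Then $z\neq xy$, and all the other terms in (a) vanish.

(c) Absorb $c_{pq}$ into $a_{pq}$. Suppose $f$ is correct. For $p\ne p'$, $q\ne q'$ and $k\ne l$, put
$$s=a_{pq}(k)-a_{pq}(l),\qquad s'=a_{p'q'}(k)-a_{p'q'}(l).$$
The case $r=2$ of (b), in both orientations, gives
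$$\operatorname{ReLU}[s]+\operatorname{ReLU}[-s']>0,\qquad\operatorname{ReLU}[-s]+\operatorname{ReLU}[s']>0.$$
Hence $ss'>0$, so $a_{pq}$ and $a_{p'q'}$ induce the same strict order. For $n\ge3$, any two pairs admit a third pair that differs from each of them in both entries. So all the orders agree.

Conversely, suppose the orders are strict and agree. Every cycle has an ascending step, so its cost is at least the claimed value. To attain this value, take minimizing $p,q,k,l$, oriented so that $s>0$, and any $p'\neq p$, $q'\neq q$. The corresponding 2-cycle costs $\operatorname{ReLU}[s]+\operatorname{ReLU}[-s']=s$. ∎

**Width of free circuits.** Suppose a correct free circuit for $S_n$ has no neuron at some pair $(p,q)$. By (b), $\delta_{p'q'}(k,l)>0$ whenever $p'\ne p$, $q'\ne q$ and $k\ne l$. A single neuron cannot contribute to both $\delta_{p'q'}(k,l)$ and $\delta_{p'q'}(l,k)$. The width is therefore at least $2(n-1)^2$, which exceeds $n^2$ for $n\ge4$. If no pair is missing, the width is at least $n^2$.

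**Simplices are necessary.** Let $\mathcal B$ be an orbit on which every single neuron of the form in (1) has nonnegative gaps. For $b\ne b'$, take $a=b-b'$ and $x=y=e$. The neuron is active, so $b^\top\rho(z)b'\ge b^\top b'$ for all $z$. Thus $b^\top b'=\min_{b''}b^\top b''$. By transitivity, this minimum does not depend on $b$. All points of $\mathcal B$ are therefore equidistant, so $\mathcal B$ is a regular simplex.

## B Width bounds in detail

### B.1 The construction

*Proof of Theorem 3.* Label the points $0,\dots,n-1$ and let $T=\lceil\log_2D(G)\rceil$. Write a distinguishing colouring in binary as $c=(c_1,\dots,c_T)$, with each $c_t$ taking values in $\{0,1\}$. Define
$$s_t(z)=\sum_{j=0}^{n-1}c_t(zj)\,2^j,\qquad s(z)=(s_1(z),\dots,s_T(z)).$$
The vector $s(z)$ determines $c\circ z$. If $c\circ z=c\circ z'$, then $z'z^{-1}$ preserves $c$, so $z=z'$. Hence $s:G\to\mathbb Z^T$ is injective.

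Use one neuron for each pair $(t,k)$ with $1\le t\le T$ and $0\le k<n$:
$$w_l^{t,k}(x)=-2^n\big(1-c_t(xk)\big),\qquad w_r^{t,k}(y)=2^{\,y^{-1}k},\qquad w_u^{t,k}(z)=2s_t(z).$$
Take $w_b(z)=-\|s(z)\|^2$. Neuron $(t,k)$ has activation $c_t(xk)\,2^{y^{-1}k}$. Substituting $k=yj$ shows that these activations sum over $k$ to $s_t(xy)$. Consequently
$$f(z\mid x,y)=2s(z)^\top s(xy)-\|s(z)\|^2,\qquad\Delta_f(x,y,z)=\|s(z)-s(xy)\|^2.$$
This proves (M) and $\mu(f)\ge1$. All weights are integers of $O(n)$ bits.

Always $D(G)\le n$. For transitive $G$ of degree $n>1$, Duyan, Halasi and Maróti (2018, Theorem 1.2) prove that $D(G)\le48|G|^{1/n}$. Since $1+\log_248<7$, the second width bound follows. ∎

**Smaller weights.** For an integer $1\le w\le n$, split the indices $j$ into $\lceil n/w\rceil$ blocks of size at most $w$, and use a separate sum $s_{t,J}$ for each block $J$. In this sum and in $w_r$, replace $2^j$ by $2^{\text{position of }j\text{ in }J}$ for $j\in J$, and by $0$ otherwise. Replace $2^n$ by $2^w$. The same proof gives width $nT\lceil n/w\rceil$ with weights of $O(w+\log n)$ bits.

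### B.2 Lower bounds

Write $F(x,y)=f(\cdot\mid x,y)\in\mathbb R^G$.

**Lemma B.1.** *For every network of width $m$ and every nonempty $X\subseteq G$, there are sets $A,B\subseteq X$, each of size at least $2^{-m}|X|$, and functions $\varphi,\psi$ such that*
$$F(x,y)=\varphi(x)+\psi(y)\qquad(x\in A,\ y\in B).$$

*Proof.* Start with $A=B=X$ and treat the neurons in turn. Let $\lambda$ be a median of $w_l^i$ on the current $A$, and $\lambda'$ a median of $w_r^i$ on the current $B$.

If $\lambda+\lambda'\ge0$, keep the elements with $w_l^i\ge\lambda$ and $w_r^i\ge\lambda'$, respectively. The activation then equals $w_l^i(x)+w_r^i(y)$. Otherwise keep the elements with $w_l^i\le\lambda$ and $w_r^i\le\lambda'$. The activation is then zero. Each step retains at least half of each set. ∎

In particular, on this rectangle,
$$F(x,y)+F(x',y')=F(x,y')+F(x',y).\tag{4}$$

*Proof of Theorem 4.* (a) Apply the lemma to a subgroup $X\cong(\mathbb Z/2)^r$. If $m<r/2$, then $|A||B|>|X|$. So two distinct pairs in $A\times B$ have the same product, say $z=xy=x'y'$.

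Since $X$ is abelian of exponent two, $xy'=x'y$. Call this element $z'$. It differs from $z$ because $y\ne y'$. In (4), subtract coordinate $z'$ from coordinate $z$. Correctness makes the left side positive and the right side negative, a contradiction.

(b) Assume (L) and take $X=G$. If $m<\frac12\log_2|G|$, we again find $z=xy=x'y'$ in the rectangle with $y\ne y'$. By (L), coordinate $z$ of (4) reads
$$f(y\mid e,y)+f(y'\mid e,y')=f(y\mid e,y')+f(y'\mid e,y).$$
This contradicts correctness at $(e,y)$ and $(e,y')$.

If $f$ satisfies (R), apply this argument to $f'(z\mid x,y)=f(z^{-1}\mid y^{-1},x^{-1})$. That network is correct, has width $m$, and satisfies (L).

(c) We show that additivity forces many pairs of elements to commute. Take $X=G$. The average of $|A\cap uB^{-1}|$ over $u\in G$ is $|A||B|/|G|$. Choose $u$ so that $C=A\cap uB^{-1}$ satisfies $|C|\ge4^{-m}|G|$.

Consider quadruples in $C^4$ with
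$$c_1c_2^{-1}=c_3c_4^{-1}.\tag{5}$$
By Cauchy–Schwarz, there are at least $|C|^4/|G|$ of them. Fix one, and write $F_{ij}=F(c_i,c_j^{-1}u)$. All these inputs lie in $A\times B$, so additivity gives
$$F_{13}-F_{24}=(F_{12}-F_{34})+(F_{33}-F_{22}).\tag{6}$$
Each bracket on the right compares two inputs with the same product, so it vanishes by (M). Thus $F_{13}=F_{24}$. These vectors have the same unique maximizer, so correctness gives
$$c_1c_3^{-1}=c_2c_4^{-1}.\tag{7}$$

Set $g=c_3c_4^{-1}$ and $h=c_2c_4^{-1}$. Equation (5) gives $c_1=ghc_4$, while (7) gives $c_1=hgc_4$. So $g$ and $h$ commute.

The triple $(c_4,g,h)$ determines the quadruple. Summing centralizer orders shows that $G$ has $|G|k(G)$ commuting ordered pairs. Therefore
$$|C|^4/|G|\le|C|\,|G|\,k(G).$$
Together with $|C|\ge4^{-m}|G|$, this yields $2^{6m}\ge|G|/k(G)$.

(d) Let $V\subseteq\mathbb C^G$ be the span of all differences $F(x,y)-F(x',y')$. The bias cancels in these differences, so $V$ lies in the span of the unembeddings and $\dim V\le m$.

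Bi-equivariance makes $V$ invariant under left and right translation. By the Wedderburn decomposition, $V$ is the direct sum of the full matrix-coefficient spaces of some set $I$ of irreducible representations. Hence $\dim V=\sum_{\pi\in I}(\dim\pi)^2$.

If some $g\ne e$ lay in every kernel, each function in $V$ would agree at $e$ and $g$. But correctness implies that $F(e,e)-F(g,e)$ is strictly larger at $e$ than at $g$. ∎

**Remark.** In (c), condition (M) can be weakened. It suffices that, in some norm, every distance between outputs with different products exceeds twice the largest distance between outputs with equal products. Equation (7) then follows from (6) by the triangle inequality.

*Proof of Corollary 5.* Theorem 1, applied to the standard simplex and a vector with distinct coordinates, gives the upper bound $n^2$. Theorem 3 gives the other upper bounds.

For $n\ge5$, the one-dimensional representations of $S_n$ are trivial on $A_n$, and all other irreducible representations have dimension at least $n-1$. So (d) gives the first lower bound. The second follows from (b), (c) and $k(S_n)\le2^{n-1}$. The third follows from (a), using $\lfloor n/2\rfloor$ disjoint transpositions. ∎

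## C The verifier in detail

*Proof of Theorem 6.*

**Step 1: the Type I string.** For each $\rho$-set circuit, the string gives generators of a subgroup $H$ and tables of two functions $\alpha,\kappa:G\to\mathbb R$. For each neuron $i$ of that circuit, it gives $p_i,q_i\in G$, a scale $s_i>0$ and a coefficient $c_i$. The idealized weights are
$$\tilde w_l^i(x)=s_i\alpha(x^{-1}p_i),\qquad\tilde w_r^i(y)=-s_i\alpha(yq_i),\qquad\tilde w_u^i(z)=-c_i\kappa(p_i^{-1}zq_i).$$
The verifier checks three conditions, and outputs trivial bounds if any check fails.

1. The function $\alpha$ is constant on each coset $gH$.
2. The function $\kappa$ is constant on each coset $gH$ and on each coset $Hg$.
3. For every pair $(pH,qH)$, the products $s_ic_i$ of the neurons with $(p_iH,q_iH)=(pH,qH)$ sum to $1$.

When these conditions hold, the circuit equals
$$-\sum_{pH,\,qH}\kappa(p^{-1}zq)\operatorname{ReLU}[\alpha(x^{-1}p)-\alpha(yq)].$$
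Substituting $p\mapsto xp$ and $q\mapsto y^{-1}q$ shows that it is bi-equivariant.

Every multiple $c$ of a circuit (1) on the orbit of $b_0$ has such a description. Take
$$H=\operatorname{Stab}(b_0),\qquad \alpha(g)=a^\top\rho(g)b_0,\qquad \kappa(g)=c\,b_0^\top\rho(g)b_0.$$

A sign circuit is specified by $c$, $\epsilon$, generators of $\ker\chi$, and the scales of its neurons. The verifier checks that the subgroup has index two, and that the copies of each neuron add up to the term required by (2).

**Step 2: the cost of checking.** We list $H$ by Dimino's method (see Butler, 1991). Let $H_j=\langle h_1,\dots,h_j\rangle$, and reject the string if some generator $h_j$ lies in $H_{j-1}$.

Given the marked list $H_{j-1}$, explore its right cosets in $H_j$, starting from the representative $e$. For each representative $r$ and each $i\le j$, test whether $rh_i$ is marked. If it is not, mark $H_{j-1}rh_i$ and record $rh_i$ as a new representative. This costs
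$$O\big(|H_j|+j[H_j:H_{j-1}]\big)=O(|H_j|),$$
because $|H_{j-1}|\ge2^{j-1}\ge j$. The orders at least double at each stage, so the total cost is $O(|H|)$.

Listing the cosets and checking conditions 1 and 2 costs $O(|G|)$. For condition 3, first check that $[G:H]^2$ is at most the number of neurons in the circuit, then accumulate the sums. There are at most $m$ circuits, and each idealized weight takes constant time. The total cost is $O(m|G|)$.

**Step 3: evaluating Type I.** By bi-equivariance, the multiset of gaps is the same at every input. One forward pass at $(e,e)$ therefore gives $\mu(\tilde f)$ and $Z(\tilde f)$ in time $O(m|G|)$.

**Step 4: evaluating Type II.** The string lists the data in (3), and no relation between those neurons needs checking. The sign circuits are checked as above. Let $c$ be their total coefficient. Tabulating $\delta_{pq}$ costs $O(mn^2+n^4)$.

Put $\sigma=x^{-1}z$. The triples $(x,y,z)$ with $z\ne xy$ correspond bijectively to the triples of permutations $(z,\sigma,y)$ with $\sigma\ne y$. By Theorem 2(a) and (2), the gap is
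$$\sum_{q=1}^n\delta_{zq,q}(\sigma q,yq)+2c\,\mathbf 1[\operatorname{sgn}\sigma\ne\operatorname{sgn}y].$$

We use dynamic programming over subsets, in the manner of Held and Karp (1962). Choose $(zq,\sigma q,yq)$ successively for $q=1,\dots,n$. A state records:

- the three sets of values used so far;
- whether $\sigma$ and $y$ have differed so far;
- the parity of the total number of inversions so far in $\sigma$ and $y$.

Appending a value creates one inversion for each larger value already used. So the next state and the added cost depend only on the current state and the chosen triple. These inversion counts can be tabulated in time $O(n^22^n)$.

There are at most $4\cdot8^n$ states, each with at most $n^3$ transitions. For each state, compute the least cost of a path to it and the sum of $\exp(-\text{cost})$ over all paths to it. At the end, keep the states with $\sigma\ne y$ and include the parity term. This gives $\mu(\tilde f)$ and $|G|^2Z(\tilde f)$ in time $O(n^48^n)$.

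**Step 5: returning to $f$.** Computing $\eta$ takes time $O(m|G|)$. For real $u,\tilde u,P,\tilde P$,
$$\big|u\operatorname{ReLU}[P]-\tilde u\operatorname{ReLU}[\tilde P]\big|\le|u-\tilde u|\,|P|+|\tilde u|\,|P-\tilde P|.$$
Thus corresponding logits of $f$ and $\tilde f$ differ by at most $\eta$, and corresponding gaps by at most $2\eta$. The margin bound follows.

Let $Y(x,y)=\sum_{z\ne xy}\exp(-\Delta_f(x,y,z))$. Then $\mathbb E\,Y\le e^{2\eta}Z(\tilde f)$. Since $\mathcal L(f)=\mathbb E\log(1+Y)$, Jensen's inequality gives the loss bound. Every misclassified input has $Y\ge1$, so Markov's inequality gives the accuracy bound.

**Step 6: optimality.** Suppose a verifier certifies accuracy $1$ without reading $w_u^i(z)$. Choose an input $(x,y)$ on which neuron $i$ is active. If $z\ne xy$, increase the unread weight until $z$ beats $xy$. If $z=xy$, decrease it until $xy$ is no longer a maximizer. Given the same string, the verifier runs identically on the altered network and certifies a false bound. So a sound verifier must read all $m|G|$ unembedding weights. ∎
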